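# Conservative Value Priors: A Short Path to the Separation Theorem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Offline reinforcement learning, Bayesian inference, maximum principle.

## Summary

Valdettaro, Li and Faisal (2026) study offline policy evaluation with a Gaussian prior on action-values. Their main theorem says that, if the prior is low enough and wide enough, the posterior mean ranks every unsupported state-action below every supported one. We give a short proof that uses only scalar inequalities.

## Contribution(s)

1. We prove the theorem by comparing the minimiser of one sum of squares with two competitors: its absolute value and zero.
   **Context:** The original proof computes limits of regularised least-squares solutions on each component of a transition graph. Ours needs no limit, matrix inverse, eigenvector or decomposition into components, and $\gamma=0$ needs no separate argument.
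2. The proof gives explicit thresholds for the prior mean and variance.
   **Context:** The theorem asks for one variance threshold that serves all sufficiently low means. The original proof chooses that threshold after fixing the mean. Ours gives the uniform statement directly.

## Abstract

We give an elementary proof that conservative value priors separate supported from unsupported state-actions in deterministic tabular environments. We lower the true value function on unsupported state-actions, keeping it consistent with the data and above the prior mean. The triangle inequality shows that the posterior mean lies below this lowered function. A bound on Bellman residuals shows that the two are close on supported state-actions. These two facts give the theorem with explicit constants.

## 1 Introduction

An offline reinforcement learning (RL) agent should prefer actions whose consequences its data reveal. Valdettaro, Li and Faisal (2026), hereafter VLF, obtain this preference from Bayesian inference with a conservative value prior. Their Theorem 1 guarantees it in deterministic tabular environments.

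The difficulty is that lowering the prior mean drags down supported and unsupported values alike, so the two effects must be compared. VLF do so by computing the limit of the posterior mean as the prior variance grows. We show that this computation can be avoided. It is enough to bound the posterior mean from above on one set and from below on the other, and each bound follows from a single comparison.

Section 3 sets out the model, Section 4 states the results, and Appendix B contains the complete proof.

## 2 Related Work

**Conservative value estimation.** The model builds on Gaussian process temporal-difference learning (Engel et al., 2005) and the pessimistic priors of Valdettaro & Faisal (2024). The only earlier proof of the theorem known to us is in Appendix B of VLF. It solves a ridge regression on each component of the transition graph and sends the regularisation to zero. On components with a cycle, it inverts the Bellman matrix. On the others, it uses the Moore–Penrose pseudoinverse, determines the nullspace, and diagonalises to find the limiting projection of the prior mean.

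We keep two ingredients from VLF, and verify both below: the least-squares description of the posterior mean, and their null vector $z$. Discounted hitting times such as $z$ also appear in the analysis of pessimistic MDPs by Kidambi et al. (2020).

**Comparison arguments.** Both devices in our proof are classical. Proving that a minimiser is nonnegative by comparing it with its absolute value is standard in the theory of Dirichlet forms (Beurling & Deny, 1958); see Kreuzer (2012) for a closely related truncation argument. Bounding value error by the Bellman residual divided by $1-\gamma$ is standard in dynamic programming (Williams & Baird, 1994). Our contribution is to apply both to the gap between the posterior mean and a suitably lowered value function. No result from these works is assumed.

## 3 Problem Setting and Probabilistic Model

**Setting and notation.** The state-action space $X=\mathcal S\times\mathcal A$ has $n<\infty$ elements, and the discount factor is $\gamma\in[0,1)$. Transitions, rewards and the policy $\pi$ are deterministic. The dataset $\mathcal D$ is any finite list of transitions $(s_i,a_i,r_i,s_i')$. Write $x_i=(s_i,a_i)$ and $x_i'=(s_i',\pi(s_i'))$, and call the pairs $x_i$ *observed*. Let $\gamma_i=0$ if $s_i'$ is terminal and $\gamma_i=\gamma$ otherwise. The true action-values satisfy

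$$
r_i=Q^\pi(x_i)-\gamma_iQ^\pi(x_i'). \tag{1}
$$

In their appendix, VLF represent termination by zero-reward self-loops. That convention is the special case in which these loops belong to $\mathcal D$ and every $\gamma_i$ equals $\gamma$.

**Probabilistic model.** Under the prior, the variables $\mathbf Q^\pi(x)$ are independent with law $\mathcal N(\mu_Q,\sigma_Q^2)$. Rewards are modelled as $r_i=\mathbf Q^\pi(x_i)-\gamma_i\mathbf Q^\pi(x_i')+\varepsilon_i$, with independent $\mathcal N(0,\sigma_r^2)$ noise. Put $\lambda=\sigma_r^2/\sigma_Q^2>0$. By Bayes' rule, the posterior density is proportional to $\exp(-L(q)/2\sigma_r^2)$, where

$$
L(q)=\sum_i\big(q(x_i)-\gamma_iq(x_i')-r_i\big)^2+\lambda\sum_{x\in X}\big(q(x)-\mu_Q\big)^2. \tag{2}
$$

Since $L$ is a strictly convex quadratic, the posterior is Gaussian and its mean $\hat Q^\pi$ is the unique minimiser of $L$.

**Supported state-actions.** Start at $x$ and follow $\pi$. If the trajectory meets an unobserved pair before any termination, and first does so after $d\ge0$ steps, set $z(x)=\gamma^d$, with $0^0=1$. Otherwise set $z(x)=0$. Then $0\le z\le1$, with $z=1$ on unobserved pairs. Taking one step from an observed pair gives

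$$
z(x_i)=\gamma_i z(x_i'). \tag{3}
$$

The supported and unsupported sets are

$$
X_{\rm sup}=\{x:z(x)=0\},\qquad X_{\rm unsup}=\{x:z(x)>0\}.
$$

This is the partition used by VLF. For $\gamma>0$, a pair is supported when its trajectory stays in the data until it terminates or cycles. For $\gamma=0$, it is supported when it is observed.

## 4 Conservative Value Priors

**Theoretical results.** Fix $B\ge\max_x|Q^\pi(x)|$, and fix $c\in(0,1]$ such that $z\ge c$ on $X_{\rm unsup}$. These constants exist because $X$ is finite, and they do not involve the prior. The following is Theorem 1 of VLF with explicit thresholds.

**Theorem 1.** *Given a dataset $\mathcal D$ and a policy $\pi$, let*

$$
\mu_0=-\frac{8B}{c},\qquad \sigma_0=\frac{8\sigma_r\sqrt n}{(1-\gamma)\,c}.
$$

*Whenever $\mu_Q<\mu_0$ and $\sigma_Q^2>\sigma_0^2$, we have $\hat Q^\pi(x_u)<\hat Q^\pi(x_s)$ for all $x_u\in X_{\rm unsup}$ and $x_s\in X_{\rm sup}$.*

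The proof, given in Appendix B, also yields two bounds relative to the true values.

**Corollary 2.** *For every $\mu_Q$, every $\sigma_Q>0$ and every $x_s\in X_{\rm sup}$,*

$$
\big|\hat Q^\pi(x_s)-Q^\pi(x_s)\big|\le\frac{\sigma_r\sqrt n\,(B+|\mu_Q|)}{\sigma_Q(1-\gamma)}.
$$

*Moreover, if $\mu_Q\le\min_xQ^\pi(x)$, then $\hat Q^\pi\le Q^\pi$ on all of $X$.*

For a fixed prior mean, the first bound tends to zero as $\sigma_Q$ grows, which recovers Corollary 2 of VLF. The second says that a prior mean below all true values never leads to overestimation, whatever the variance.

**Choosing a suitable prior.** One prior can serve all datasets and policies at once. If all rewards lie in $[-R_{\max},R_{\max}]$, take $B=R_{\max}/(1-\gamma)$. Take $c=1$ if $\gamma=0$, and $c=\gamma^{|\mathcal S|}$ otherwise. This choice is valid because a trajectory that first leaves the data at step $d$ visits distinct pairs of the form $(s,\pi(s))$ at steps $1,\dots,d$, so $d\le|\mathcal S|$.

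## 5 Discussion and Limitations

The proof rests on a sign pattern: each Bellman residual involves at most two unknowns, with coefficients of opposite sign. Stochastic policies can introduce more unknowns per residual, and correlated priors add cross terms to Eq. (2). Both lie outside the original theorem, and we make no claim about them. The constants have not been optimised, and $1/c$ grows exponentially with the number of steps needed to leave the data.

# Supplementary Materials

## A Notation

| Symbol | Meaning |
|---|---|
| $Q^\pi$, $\hat Q^\pi$ | True action-values and posterior mean. |
| $n$, $\lambda$ | Number of state-actions, and the ratio $\sigma_r^2/\sigma_Q^2$. |
| $z$ | Discount accumulated on first leaving the data; zero exactly on $X_{\rm sup}$. |
| $B$ | Upper bound on the magnitude of $Q^\pi$. |
| $c$ | Lower bound in $(0,1]$ for $z$ on $X_{\rm unsup}$. |

## B Proof of Theorem 1

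**A lowered value function.** Fix $x_u\in X_{\rm unsup}$ and $x_s\in X_{\rm sup}$. Write $m=-\mu_Q$, so that $m>8B/c\ge 8B$, and set

$$
W=Q^\pi-\tfrac m2\,z,\qquad b=W-\mu_Q .
$$

The values of $b$ lie between $m/2-B$ and $m+B$, so $0\le b\le2m$. By Eqs. (1) and (3), $W(x_i)-\gamma_iW(x_i')=r_i$ for every $i$. Substituting $q=W-f$ in Eq. (2) therefore shows that $e=W-\hat Q^\pi$ is the unique minimiser of

$$
F(f)=\sum_i\big(f(x_i)-\gamma_if(x_i')\big)^2+\lambda\sum_{x\in X}\big(f(x)-b(x)\big)^2 .
$$

**Unsupported state-actions: compare $e$ with $|e|$.** Since $\gamma_i\ge0$ and $b\ge0$, replacing $e$ by $|e|$ turns each square $(u-v)^2$ in $F(e)$ into $(|u|-|v|)^2$, which is no larger. By uniqueness, $e=|e|\ge0$. Hence

$$
\hat Q^\pi(x_u)\le W(x_u)\le B-\frac{cm}{2}. \tag{4}
$$

**Supported state-actions: compare $e$ with $0$.** From $F(e)\le F(0)\le\lambda n(2m)^2$ we get

$$
|e(x_i)-\gamma_ie(x_i')|\le2m\sqrt{\lambda n}\qquad\text{for every }i.
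$$

Let $M$ be the maximum of $|e|$ on $X_{\rm sup}$. Supported pairs are observed, so $M$ is attained at some supported $x_i$. By Eq. (3), either $\gamma_i=0$ or $x_i'$ is supported too. In both cases $M\le2m\sqrt{\lambda n}+\gamma M$, so

$$
M\le\frac{2m\sqrt{\lambda n}}{1-\gamma}<\frac{cm}{4},
$$

where the last inequality is the assumption $\sigma_Q>\sigma_0$. Since $W=Q^\pi$ on $X_{\rm sup}$,

$$
\hat Q^\pi(x_s)=Q^\pi(x_s)-e(x_s)>-B-\frac{cm}{4}. \tag{5}
$$

**Separation.** Eqs. (4) and (5), together with $m>8B/c$, give

$$
\hat Q^\pi(x_s)-\hat Q^\pi(x_u)>\frac{cm}{4}-2B>0. \qquad\square
$$

**Proof of Corollary 2.** Define $b$, $e$ and $F$ as above, but with $W=Q^\pi$. By Eq. (1), $e$ is again the unique minimiser of $F$. Now $|b|\le B+|\mu_Q|$, so the comparison with $0$ gives $M\le(B+|\mu_Q|)\sqrt{\lambda n}/(1-\gamma)$. This is the first claim. If $\mu_Q\le\min_xQ^\pi(x)$, then $b\ge0$, and the comparison with $|e|$ gives $e\ge0$. This is the second. $\square$
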